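# ONE AVERAGE SUFFICES: A SHORT PROOF OF THE VERIFICATION-REGRET ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When only the $B$ highest-scoring candidates in a pool can be evaluated exactly, a scorer is judged by the best utility among them. Anonymous (2027) proved that the resulting regret is at most a top-subset envelope, which in turn is at most the QualityHit loss. Their proof combines a probability-mass cap, a calculus lemma comparing a logarithm with its secant, and a layer-cake identity. We prove the full theorem directly from one averaging inequality and the monotonicity of the logarithm, without convexity or differentiation. The averaging inequality is itself a special case of the theorem. As a separate consequence, we show that both envelopes dominate the mean regret over budgets $1,\dots,B$, and that this is the best lower bound in terms of those $B$ regrets.

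## 1 INTRODUCTION

Scoring a candidate is often cheap, while measuring its true utility is expensive. A common response is to rank the pool, evaluate the first $B$ candidates, and keep the best. The utility lost in this way is the *verification regret*. It is piecewise constant in the scores, so gradient-based training needs a surrogate.

The main theorem of Anonymous (2027, Theorem 2) supplies two surrogates and orders them:

$$R_B\le \mathcal U^{(B)}_{\rm top}\le \mathcal L^{(B)}_{\rm hit}.$$

The middle quantity is built from the minimum of a linear and a logarithmic penalty. Most of the analysis in the original proof determines where each penalty is the smaller one.

That comparison can be avoided. Suppose $k$ unverified candidates have total probability $z$. Each verified candidate has probability at least their mean $z/k$, so

$$z+B\,\frac zk\le 1 .$$

This makes both penalties at least one, whichever is smaller. It applies at every utility threshold above the best verified utility, and those thresholds form an interval whose length is the regret.

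This note makes two contributions:

- **A direct proof of the envelope theorem.** We prove both inequalities with their original constants, for all finite scores and nonnegative utilities, including ties. No auxiliary lemma is needed.
- **A sharp extension across budgets.** The same averaging step lets us replace $R_B$ by $(R_1+\dots+R_B)/B$, which is at least as large. The main proof does not depend on this extension.

Section 2 credits earlier work, Section 3 gives the definitions, and Section 4 states the results and compares the two proofs. Appendix A contains the complete arguments.

## 2 RELATED WORK

**Verification-regret envelopes.** The setting, both envelopes, and Theorem 1 below are due to Anonymous (2027), whose proof is the only earlier one we know. The threshold-by-threshold strategy and the cap $k/(k+B)$ on the mass of $k$ unverified candidates (their Lemma 3) are also theirs. We rederive the cap in one line. Our simplification lies in the passage from the cap to the theorem.

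**Softmax bounds on ranking metrics.** For $k=1$, the cap is the familiar fact that an item of rank $r$ has probability at most $1/r$. Estimates of this kind connect softmax cross-entropy to reciprocal rank and NDCG (Bruch et al., 2019; Xu et al., 2024). The negative log-mass of a set of positives is also used as a retrieval loss, under the name summed marginal likelihood; see Wang et al. (2026).

**Monotone surrogates.** Bounding the size of a set by the integral of a nonnegative function that is at least one on it is the argument behind Markov's inequality. It is also the usual way to bound classification error by a surrogate risk; see, for example, Bartlett et al. (2006). We apply this standard device to utility thresholds.

## 3 VERIFICATION REGRET AND ITS ENVELOPES

A pool of $n$ candidates has utilities $a_1,\dots,a_n\ge0$ and scores $s\in\mathbb R^n$. Rank the candidates by decreasing score, breaking ties in a fixed order. For an integer $B\ge1$, the verified set $\mathcal V_B$ consists of the first $\min(B,n)$ candidates. Write

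$$a^\star=\max_i a_i,\qquad G_B=\max_{i\in\mathcal V_B}a_i,\qquad R_B=a^\star-G_B .$$

**Quality sets.** The probabilities $p_i=e^{s_i}/\sum_j e^{s_j}$ are positive and ordered like the scores. For $0<t\le a^\star$, put

$$H_t=\{i:a_i\ge t\},\qquad m_t=|H_t|\ge1,\qquad P_t=\sum_{i\in H_t}p_i .$$

For $1\le k\le m_t$, let $P^\downarrow_{t,k}$ be the sum of the $k$ largest probabilities in $H_t$. In particular, $P^\downarrow_{t,m_t}=P_t$.

**Envelopes.** For $0<c<1$ and $0<z\le1$, let

$$\phi_c(z)=\min\left\{\frac{-\log z}{-\log c},\ \frac{1-z}{1-c}\right\}.\tag{1}$$

Both numerators are nonnegative and both denominators are positive, so

$$u(t):=\min_{1\le k\le m_t}\phi_{k/(k+B)}\big(P^\downarrow_{t,k}\big)\ge0 .$$

The top-subset envelope and the QualityHit loss are

$$\mathcal U^{(B)}_{\rm top}(s;a)=\int_0^{a^\star}u(t)\,dt,\qquad
\mathcal L^{(B)}_{\rm hit}(s;a)=\int_0^{a^\star}\frac{-\log P_t}{\log(1+B/m_t)}\,dt .$$

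The set $H_t$ changes only at the values $a_i$, so both integrals are finite sums. They are zero if $a^\star=0$.

## 4 FROM ONE AVERAGE TO BOTH ENVELOPES

We first state the envelope theorem, then identify what the new proof removes, and finally give the extension.

### 4.1 The envelope theorem

**Theorem 1** (Verification-regret envelope; Anonymous, 2027)**.** *For all $s\in\mathbb R^n$, $a\in[0,\infty)^n$, and integers $B\ge1$,*

$$R_B\le\mathcal U^{(B)}_{\rm top}(s;a)\le\mathcal L^{(B)}_{\rm hit}(s;a).$$

The first inequality holds because a rectangle of width $R_B$ and height one fits under the graph of $u$. The second holds because the QualityHit integrand is one of the numbers whose minimum defines $u$. Appendix A.1 gives the proof.

### 4.2 What the shorter proof removes, and what it keeps

**Removed.** The original proof invokes a secant–log lemma (Anonymous, 2027, Lemma 5) for both inequalities. That lemma splits the domain at $z=c$. On one side it uses convexity of $-\log$. On the other it differentiates the difference of the two penalties and determines the sign from the further estimate $-c\log c<1-c$. None of these steps occurs here.

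The layer-cake identity is also reduced to the observation that $(G_B,a^\star]$ has length $R_B$, so miss indicators are not needed.

Because the shape of the penalty plays no role, the first inequality remains true if $\phi_c$ is replaced by any nonnegative function that is at least one on $(0,c]$.

**Kept.** The only estimate left is the mass cap, which the theorem itself contains. Give utility one to $k$ unverified candidates of total mass $z$, and utility zero to all others. Then $R_B\le\mathcal L^{(B)}_{\rm hit}$ reads

$$1\le\frac{-\log z}{\log(1+B/k)},\qquad\text{or equivalently}\qquad z\le\frac{k}{k+B}.$$

Every proof of Theorem 1 therefore establishes this cap, at least implicitly.

### 4.3 A sharp bound across budgets

Theorem 1 gives no positive lower bound on the envelopes when $R_B=0$, even if the best candidate is the last one verified. Applying the averaging step to shorter prefixes recovers this information.

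**Proposition 2** (Budget-averaged regret)**.** *Under the hypotheses of Theorem 1,*

$$R_B\le\frac1B\sum_{b=1}^B R_b\le\mathcal U^{(B)}_{\rm top}(s;a).\tag{2}$$

*Moreover, fix $r_1\ge\dots\ge r_B\ge0$. Over all finite pools and scores with $R_b=r_b$ for $1\le b\le B$, both $\mathcal U^{(B)}_{\rm top}$ and $\mathcal L^{(B)}_{\rm hit}$ have infimum $\frac1B\sum_{b=1}^B r_b$.*

Thus no function of $R_1,\dots,R_B$ alone gives a better lower bound on either envelope. Appendix A.2 gives the proof.

## 5 LIMITATIONS

The proof of Theorem 1 shares its combinatorial idea with the original, and its gain is the removal of the analysis around that idea. It does not give the piecewise formula for $\phi_c$, which the theorem does not assert but which is useful for computing gradients. Proposition 2, unlike Theorem 1, uses concavity of the logarithm, and its sharpness statement lets the pool size grow.

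## 6 CONCLUSION

Every verified candidate is at least as probable as the average of any group of unverified ones. Together with monotonicity of the logarithm, this proves the verification-regret envelope in full. Applied to all prefixes of the ranking, it also leads to the optimal bound in terms of the regrets at budgets $1,\dots,B$.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Learning what to verify: Ranking under a fixed exact-evaluation budget. Manuscript under double-blind review for ICLR, 2027.

Peter L. Bartlett, Michael I. Jordan, and Jon D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

Sebastian Bruch, Xuanhui Wang, Michael Bendersky, and Marc Najork. An analysis of the softmax cross entropy loss for learning-to-rank with binary relevance. In *Proceedings of the 2019 ACM SIGIR International Conference on the Theory of Information Retrieval*, pp. 75–78, 2019. doi: 10.1145/3341981.3344221.

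Benben Wang, Minghao Tang, Hengran Zhang, Jiafeng Guo, and Keping Bi. Training dense retrievers with multiple positive passages. In *Proceedings of the 32nd ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2026. arXiv:2602.12727.

Cong Xu, Zhangchi Zhu, Jun Wang, Jianyong Wang, and Wei Zhang. Understanding the role of cross-entropy loss in fairly evaluating large language model-based recommendation. *arXiv preprint arXiv:2402.06216*, 2024.

## A PROOFS

The arguments start from the definitions in Section 3 and use no cited result.

### A.1 Proof of the envelope theorem

*Proof overview.* Averaging gives $u\ge1$ above the best verified utility. Selecting one entry of the minimum gives the upper bound.

*Proof of Theorem 1.* Let $G_B<t\le a^\star$ and $1\le k\le m_t$, and put $z=P^\downarrow_{t,k}$. The $k$ candidates contributing to $z$ have utility above $G_B$, so they are unverified. Hence $B$ other candidates are verified, each with probability at least the mean $z/k$. Therefore

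$$z+B\,\frac zk\le1,\qquad\text{that is,}\qquad z\le c:=\frac{k}{k+B}.\tag{3}$$

Since $z\le c$, each numerator in (1) is at least its denominator, so $\phi_c(z)\ge1$. As $k$ was arbitrary, $u\ge1$ on $(G_B,a^\star]$. Since $u\ge0$ elsewhere, $\mathcal U^{(B)}_{\rm top}\ge a^\star-G_B=R_B$.

For any $t\in(0,a^\star]$, taking $k=m_t$ and the first entry of (1) gives

$$u(t)\le\frac{-\log P_t}{\log(1+B/m_t)} .$$

Integration yields $\mathcal U^{(B)}_{\rm top}\le\mathcal L^{(B)}_{\rm hit}$. □

### A.2 Proof of the bound across budgets

*Proof overview.* If the first $j\le B$ candidates fall below a threshold, both penalties are at least $j/B$. Large pools with equal scores approach this value at every threshold.

*Proof of Proposition 2.* The values $G_b$ are nondecreasing in $b$, which gives the first inequality in (2). For $0<t\le a^\star$, let $j(t)$ count the budgets $b\in\{1,\dots,B\}$ with $G_b<t$. Budget $b$ is counted on an interval of length $R_b$, so

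$$\int_0^{a^\star}j(t)\,dt=\sum_{b=1}^B R_b.\tag{4}$$

Fix $t$ and $1\le k\le m_t$, and write $j=j(t)$, $z=P^\downarrow_{t,k}$, and $c=k/(k+B)$. If $j\ge1$, then $G_j<t$, and (3) at budget $j$ gives $z\le k/(k+j)$. This bound also holds for $j=0$. Consequently,

$$\frac{1-z}{1-c}\ge\frac jB\cdot\frac{k+B}{k+j}\ge\frac jB,
\qquad
\frac{-\log z}{-\log c}\ge\frac{\log(1+j/k)}{\log(1+B/k)}\ge\frac jB .$$

The last step holds because $x\mapsto\log(1+x/k)$ is concave and vanishes at zero. Hence $u(t)\ge j(t)/B$, and (4) proves (2).

For sharpness, take $n>B$ candidates with equal scores, numbered in tie-breaking order. Set $a_b=r_1-r_b$ for $b\le B$ and $a_i=r_1$ for $i>B$. Then $a^\star=r_1$, and for $b\le B$ we have $G_b=a_b$ and $R_b=r_b$.

The set $H_t$ omits exactly the first $j(t)$ candidates, so $m_t=n-j(t)\ge n-B$ and $P_t=m_t/n$. The bounds $x/(1+x)\le\log(1+x)\le x$ for $x\ge0$ give

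$$\frac{-\log P_t}{\log(1+B/m_t)}
=\frac{\log(1+j(t)/m_t)}{\log(1+B/m_t)}
\le\frac{j(t)}B\left(1+\frac B{m_t}\right)
\le\frac{j(t)}B\cdot\frac n{n-B}.$$

Integrating and using (2), (4), and Theorem 1, we obtain

$$\frac1B\sum_{b=1}^B r_b\le\mathcal U^{(B)}_{\rm top}\le\mathcal L^{(B)}_{\rm hit}\le\frac n{n-B}\cdot\frac1B\sum_{b=1}^B r_b .$$

The lower bound holds for every pool with these regrets, and the upper bound tends to it as $n\to\infty$. This identifies both infima. □
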